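# Inverse first-order transition in a finite-range three state spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spin-1 glass with crystal field on $\mathbb Z^d$. Each site carries a cell of $N$ spins, and neighbouring cells interact only through centred Gaussian exchange couplings. For $d\ge3$ we prove that there is a first-order inverse transition. On heating at a suitable fixed crystal field, the system absorbs latent heat and jumps from an almost empty phase to a dense, locally frozen one. This holds at every sufficiently low temperature, for weak coupling between cells and for large but finite $N$. A biquadratic coupling inside the cells may take any value in $[-1/8,1/8]$ outside a finite set, in particular any sufficiently small nonzero value. For $d\le2$ this jump does not occur. Long-range spin-glass order is not claimed.

## I. Introduction

Derrida's random energy model [1] is the simplest system that freezes on cooling. Sumedha and Marsili [2] solved a version with three spin states and a crystal field. They found that heating can increase the order, though only through a crossover, and asked what would produce a true inverse transition.

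At the mean-field level, two-body couplings are expected to suffice. The replica solution of the Ghatak–Sherrington model [3] has a first-order transition at which a dilute paramagnet freezes on heating [4], and extra degeneracy of the active states enhances the effect [5]. Rigorous work on this model includes its Parisi formula [6], TAP equations and interpolation schemes [7].

Inverse transitions are observed in three-dimensional materials, so one wants to know whether the mechanism works with short-range forces. The evidence is divided. Simulations of the random Blume–Capel model on the cubic lattice show a first-order inverse transition [8], while renormalisation on a hierarchical lattice finds none [9].

Disorder can round a first-order transition by breaking the sample into domains [10], and for $d\le2$ it does so [11]. The proofs of phase coexistence for $d\ge3$ in [12–14] start from an ordered non-random system and show that its surface tension survives weak disorder. A spin glass with centred couplings has no such reference system: the disorder itself must create the dense phase and its surface tension. Convergence to mean-field theory as the range diverges [15] does not settle the matter, since smooth functions can converge to a singular one.

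In this paper we prove a first-order inverse transition for a finite-range spin-1 glass in $d\ge3$. The model is a lattice of large, weakly coupled cells, a geometry similar to that of [16]. The restrictions on its parameters are stated in Theorem 1. We know of no earlier proof of such a transition in a finite-dimensional spin glass.

The mechanism is the following. Creating a nonzero spin in the empty phase costs the crystal field $\Delta$. At coexistence, removing one from the dense phase costs about $\Delta$ *on average*. Disorder spreads this cost, so a positive fraction of the spins are cheaper to remove. These soft spins give the dense phase the larger entropy. They also supply a lower bound on its surface tension that needs no knowledge of its pure states.

Section II gives the model and the results, and Sec. III treats one cell. The bonds between cells are estimated in Sec. IV, and the entropy and surface tension in Sec. V. The transition is proved in Sec. VI. Section VII treats $d\le2$ and Sec. VIII is a discussion.

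## II. Model

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L\ge4$ a power of two. The cell $x\in\Lambda$ carries $s_x\in\{0,\pm1\}^N$ and has density $\rho_x=|s_x|^2/N$. The Hamiltonian is

$$
\mathcal H=-\sum_xH_x-\sqrt\varepsilon\sum_{\langle xy\rangle}H_{xy}-KN\sum_x\rho_x^2+\Delta N\sum_x\rho_x ,
\tag{1}
$$

where $H_x=\frac12s_x\cdot J^xs_x$ and $H_{xy}=s_x\cdot J^{xy}s_y$. The matrices are independent, $J^x$ is symmetric, and $J^{yx}$ denotes the transpose of $J^{xy}$. Their entries are otherwise independent centred Gaussians of variance $1/N$, except that the diagonal of $J^x$ has variance $2/N$. With the overlap $R_x=s_x\cdot s_x'/N$, the covariances of $H_x$ and $H_{xy}$ are $NR_x^2/2$ and $NR_xR_y$.

Write $\beta=1/T$, $\langle\cdot\rangle$ for the Gibbs average and $\mathbb E$ for the disorder average. Put

$$
p_L=\frac{\mathbb E\log Z}{N|\Lambda|},\qquad \bar\rho_L=\mathbb E\langle\rho_x\rangle,\qquad Q_L=\mathbb E\langle R_x^2\rangle=\frac1{N^2}\sum_{i,j}\mathbb E\langle s_{x,i}s_{x,j}\rangle^2 .
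$$

Thus $Q_L$ is a local Edwards–Anderson parameter. The function $-Tp_L$ is concave in $(T,\Delta)$, with gradient $(-S_L,\bar\rho_L)$, where $S_L$ is the mean entropy per spin. As $L\to\infty$ **at fixed $N$ and $\varepsilon$**, it converges to the free energy $f(T,\Delta)$.

**Theorem 1.** *There is $c_0>0$, and for each $d\ge3$ a $T_0>0$, with the following property. Fix $0<T\le T_0$. Let $K\in[-\frac18,\frac18]$ lie outside a finite set depending on $d$ and $T$. If $0<\varepsilon\le\varepsilon_0(d,T,K)$ and $N\ge N_0(d,T,K,\varepsilon)$, there is $\Delta^*\in(\frac14,2)$ such that:*

*(i) The density jumps: $\partial_\Delta^-f(T,\Delta^*)\ge c_0$ and $\partial_\Delta^+f(T,\Delta^*)\le e^{-\beta/5}$.*

*(ii) At fixed $\Delta^*$, the entropy per spin jumps at temperature $T$ by at least $e^{-2\beta}$.*

*(iii) The transition is inverse. At $\Delta^*$ and every temperature slightly below $T$, the upper limits of $\bar\rho_L$ and $Q_L$ as $L\to\infty$ are at most $e^{-\beta/5}$. At every temperature slightly above $T$, their lower limits are at least $c_0$.*

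A value of $K$ can be exceptional only if three distinct densities coexist in the mean-field model at that $K$ and $T$.

**Theorem 2.** *Let $d\le2$, $|K|\le\frac18$ and $T>0$ be sufficiently small. For $\varepsilon\le\varepsilon_0(T)$ and $N\ge N_0(T)$, statement (i) fails at every $\Delta^*\in[\frac14,2]$.*

The constants $c,C>0$ depend only on $d$ unless stated otherwise, and $T$ is always sufficiently small. We use two elementary facts throughout. First, for any measure $\langle\cdot\rangle'$ independent of $J^{xy}$, Jensen's inequality gives

$$
0\le\mathbb E_{J^{xy}}\log\langle e^{\beta\sqrt\varepsilon H_{xy}}\rangle'\le\tfrac12\beta^2\varepsilon N\max\rho_x\rho_y ,
\tag{2}
$$

where the maximum is over the support.

Second, call $J^x$ and $J^{xy}$ *attached* to a set $B$ if $x\in B$, and let $\mathbb E_B$ average over these couplings. The logarithm of any restricted partition function is $C\beta\sqrt{N|B|}$-Lipschitz in their standardised entries, so it has Gaussian concentration on that scale. In particular, if $Z(\mathbf n)$ has the densities in $B$ prescribed by $\mathbf n$, then

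$$
\mathbb E_B\log Z\le\max_{\mathbf n}\mathbb E_B\log Z(\mathbf n)+C\beta|B|\sqrt{N\log N}.
\tag{3}
$$

## III. Free energy of a single cell

Let $\varphi_N(\beta,\rho)=N^{-1}\mathbb E\log\sum_{|s|^2=\rho N}e^{\beta H_x(s)}$. Changing $k$ spins changes $H_x$ by at most $C\|J^x\|\sqrt{Nk}$, and can be done in at most $3^k\binom Nk$ ways. Hence the $\varphi_N$ are equicontinuous. By [6, Theorem 1] they converge to a continuous function $\varphi$, uniformly in $\rho$ and locally uniformly in $\beta$.

For $0<\rho<1$ that theorem, after a shift of its Lagrange multiplier, states that

$$
\varphi(\beta,\rho)=\inf_{q,\lambda}P_\rho(q,\lambda),\qquad P_\rho=X(q,\lambda)-\lambda\rho+\tfrac14\beta^2\big(\rho^2+\|q\|_2^2\big).
\tag{4}
$$

Here $\lambda\in\mathbb R$, $q:[0,1]\to[0,\rho]$ is a nondecreasing step function, and

$$
X(q,\lambda)=\mathbb E\log\sum_\alpha\nu_\alpha\big(1+2e^{\lambda-\beta^2q(1)/2}\cosh\beta z(\alpha)\big),
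$$

with $(\nu_\alpha,z(\alpha))$ the Ruelle cascade and Gaussian field of overlap quantile function $q$ [18].

We also need Guerra's bound [17] for several cells. Suppose their densities are prescribed and their exchange energy has covariance $\frac N2R\cdot GR$, with $G$ positive definite. For any paths $q_x$ with values in $[0,1]$ and any $\lambda_x$, the partition function of this exchange energy satisfies

$$
\frac{\mathbb E\log Z}N\le\sum_x\big[X(q_x,\lambda_x)-\lambda_x\rho_x\big]+\frac{\beta^2}4\Big[\rho\cdot G\rho+\int_0^1q(u)\cdot G^{-1}q(u)\,du\Big].
\tag{5}
$$

To see this, interpolate from the field $\sum z_{x,i}(\alpha)s_{x,i}$ on a common cascade. The derivative of $N^{-1}\mathbb E\log Z$ is

$$
\tfrac12\beta^2\,\mathbb E\big\langle\tfrac12\rho\cdot G\rho-\rho\cdot q(1)-\tfrac12R\cdot GR+R\cdot q(u)\big\rangle ,
$$

where the cascade level $u$ of two replicas is uniform [18]. The last two terms in the bracket sum to at most $\frac12q\cdot G^{-1}q$. At the initial point, release the constraints with multipliers $\lambda_x-\beta^2q_x(1)/2$. This gives (5). It also shows that paths with values in $[0,1]$ may be allowed in (4).

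**Lemma 1.** *For $0<\rho<1$, $\varphi$ is differentiable in $\beta$. Suppose $(q_k,\lambda_k)$ and $(q_k',\lambda_k')$ are asymptotic minimisers of (4) along two sequences of densities tending to $\rho$. Then*

$$
\tfrac12\beta^2\Big(\rho^2-\int_0^1q_kq_k'\Big)\to\beta\,\partial_\beta\varphi(\beta,\rho).
$$

*Proof.* We adapt the strict convexity argument of [19]. Put $m(t)=|\{u:q(u)\le t\}|$ and $F(\lambda,y)=\log(1+2e^{\lambda-\beta^2/2}\cosh y)$. Then $X=\Psi(0,0)$, where

$$
\Psi_t+\tfrac12\beta^2(\Psi_{yy}+m\Psi_y^2)=0,\qquad\Psi(1,\cdot)=F(\lambda,\cdot).
$$

Itô's formula gives

$$
X=\max_{\mu}\mathbb E\Big[F\Big(\lambda,\beta\mathsf B_1+\beta^2\int_0^1m\mu\Big)-\frac{\beta^2}2\int_0^1m\mu^2\Big],
$$

over controls $|\mu|\le1$ adapted to a Brownian motion $\mathsf B$. The optimal control is $\mu_t=\Psi_y(t,Y_t)=\beta\int_0^t\Psi_{yy}\,d\mathsf B$, where $dY=\beta^2m\mu\,dt+\beta\,d\mathsf B$.

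Since $X\ge(\lambda-\beta^2/2)_+$, the multipliers are bounded. Both sequences are therefore minimising at $\rho$ itself. Let $Q$ be a limit point of $\|q_k\|_2^2$. Equation (5) for one cell with $G=a^2$ gives

$$
\varphi(a\beta,\rho)\le\varphi(\beta,\rho)+\tfrac14\beta^2\big[(a^2-1)\rho^2+(a^{-2}-1)Q\big].
$$

The left side is convex in $a$, and equality holds at $a=1$. So it is differentiable there, and $\beta\partial_\beta\varphi=\frac12\beta^2(\rho^2-Q)$.

It remains to show that $\|q_k-q_k'\|_2\to0$. The term $\|q\|_2^2=\int2t(1-m)\,dt$ is affine in $m$. Let $\mu$ be optimal for the midpoint of $(m_k,\lambda_k)$ and $(m_k',\lambda_k')$, and use it as a trial control at both endpoints. Since both endpoints are asymptotically minimising, the expected midpoint convexity gap of $F$ tends to zero. The function $F$ is jointly strictly convex and its arguments are tight. Hence the bounded variable $D=\int(m_k-m_k')\mu\,dt$ tends to zero in $L^2$. Now

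$$
\mathbb ED^2=\beta^2\int_0^1\Big(\int_t^1(m_k-m_k')\Big)^2\,\mathbb E\Psi_{yy}(t,Y_t)^2\,dt .
$$

The process $\Psi_{yy}(t,Y_t)$ has drift $-\beta^2m\Psi_{yy}^2\le0$. Its mean is thus at least its mean at $t=1$, which is bounded away from zero. It follows that $m_k$ and $m_k'$ have the same limit along any subsequence on which both converge. So do their quantile functions. ∎

By convexity in $\beta$ and continuity of $\varphi$, the derivative $\partial_\beta\varphi$ is continuous in $\rho\in[0,1)$. Define

$$
\Phi_\Delta(\rho)=\varphi(\beta,\rho)+\beta K\rho^2-\beta\Delta\rho .
$$

**Lemma 2.** *There are an absolute $a_0>0$, a number $a_1(T)<1$ and a crystal field $\Delta_c(T,K)\in(\frac14,2)$ with the following property. Put $\kappa=e^{-\beta\Delta_c}$. Then $\max\Phi_{\Delta_c}\le3\kappa$, and the maximisers form two nonempty sets $\mathcal D_0\subset[0,6\kappa]$ and $\mathcal D_1\subset[a_0,a_1]$. For each $\delta>0$, both sets have diameter at most $\delta$ for all but finitely many $K\in[-\frac18,\frac18]$.*

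*Proof.* Let $\sigma(\rho)=-\rho\log(\rho/2)-(1-\rho)\log(1-\rho)$, so that $\sigma\le\rho\log(2e/\rho)$. The bound on a Gaussian maximum and the annealed bound give

$$
\varphi\le\sigma+\beta\rho\sqrt\sigma,\qquad\varphi\le\sigma+\beta^2\rho^2/4 .
$$

Choose $a_0$ small enough that $\sqrt{\sigma(a_0)}+a_0/8\le1/8$. Let $\Delta\in[\frac14,2]$ and $\rho\le a_0$. The first bound gives $\Phi_\Delta<0$ for $\rho>2e^{1-\beta/8}$. For smaller $\rho$, the second gives $\Phi_\Delta\le\rho\log(6e^{-\beta\Delta}/\rho)$. So the maximum over $[0,a_0]$ lies in $[0,3e^{-\beta\Delta}]$ and is attained only in $[0,6e^{-\beta\Delta}]$.

The maximum over $[a_0,1]$ is negative at $\Delta=2$. It is at least $\beta/8$ at $\Delta=\frac14$, because choosing the signs greedily gives $\varphi(\beta,1)\ge\frac23\sqrt{2/\pi}\,\beta>\beta/2$. The difference of the two maxima is strictly monotone in $\Delta$, and $\Delta_c$ is its zero.

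The definition of $X$ gives $X_{\lambda\lambda}\le X_\lambda(1-X_\lambda)$. By Legendre duality in (4), $\varphi-\beta^2\rho^2/4-\sigma$ is therefore concave in $\rho$. Since $\sigma'(1^-)=-\infty$, all maximisers lie below some $a_1(T)<1$.

Finally let $K<K'$, with any maximisers $\rho_0,\rho_1$ and $\rho_0',\rho_1'$ in the respective sets. The difference of the two functions $\Phi_{\Delta_c}$ has the form $\beta(K'-K)(\rho^2-D\rho)$. It is at least as large at a primed maximiser as at an unprimed one. Thus $\rho_1+\rho_0'\le D\le\rho_1'+\rho_0$, so $\rho_1-\rho_0\le\rho_1'-\rho_0'$. The sum over all $K$ of $\operatorname{diam}\mathcal D_0+\operatorname{diam}\mathcal D_1$ is therefore at most one. ∎

## IV. In the presence of the coupling between cells

We choose the parameters in the following order:

1. $T$ small;
2. $\delta$ small, with $2\delta<e^{-2\beta}$;
3. any $K$ for which both diameters in Lemma 2 are at most $\delta$;
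4. $\varepsilon$ small;
5. $N$ large.

The symbol $o(1)$ denotes a quantity that the choices of $\delta$, $\varepsilon$ and $N$ make as small as we wish, **uniformly in $L$**. Since $[0,a_1]$ and $[a_0,a_1]$ are compact, the required $\delta$ does not depend on $K$.

Fix $\rho_0\in\mathcal D_0$ and $\rho_1\in\mathcal D_1$. Call a density, or a cell, *dilute* if $\rho\le7\kappa$, *dense* if $|\rho-\rho_1|\le2\delta$, and *bad* otherwise. Put $\omega=\beta\partial_\beta\varphi(\beta,\rho_1)$. Convexity and $\Phi_{\Delta_c}(\rho_1)\ge0$ give $\omega\ge\beta a_0/8-\log3$. Hence

$$
7\beta^2\kappa\le\omega\le\beta^2/2 .
\tag{6}
$$

The mean density decreases continuously and strictly with $\Delta$. Define $\Delta_1<\Delta_0$, which depend on $L$, by

$$
\bar\rho_L(\Delta_1)=\rho_1-\kappa,\qquad\bar\rho_L(\Delta_0)=\rho_0+\kappa,\qquad w=\beta(\Delta_0-\Delta_1).
$$

We call $[\Delta_1,\Delta_0]$ the *window*. The aim is to prove that $w\to0$ as $L\to\infty$.

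By (2) and (3), locally uniformly in $(T,\Delta)$,

$$
\big|p_L-\max\Phi_\Delta\big|\le C\beta^2\varepsilon
\tag{7}
$$

for large $N$. By convexity, the window shrinks to $\Delta_c$ as $N\to\infty$ and then $\varepsilon\to0$. From now on $\Delta$ lies in the window.

Call $\rho$ *far* if it is at distance at least $2\delta$ from both $\rho_0$ and $\rho_1$. Bad densities are far. There is $\tau>0$, independent of $\varepsilon$ and $N$, such that

$$
\Phi_\Delta(\rho)\le\min\{\Phi_\Delta(\rho_0),\Phi_\Delta(\rho_1)\}-\tau\quad\text{for far }\rho .
\tag{8}
$$

Thus (7) remains true if each far cell receives an extra weight $e^{\tau N}$. Jensen's inequality then gives

$$
\mathbb E\langle\mathbf 1\{\rho_x\text{ is far}\}\rangle\le C\beta^2\varepsilon/\tau=o(1).
\tag{9}
$$

**Lemma 3.** *Consider any subsystem, possibly with some bonds removed and some densities prescribed. If neighbours $x,y$ have prescribed dense densities, inserting the bond $xy$ raises $\mathbb E_{\{x,y\}}\log Z$ by at least $\varepsilon N(\omega-o(1))$. This holds for all values of the remaining couplings.*

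*Proof.* Insert the bond with a factor $\sqrt t$, $0\le t\le1$. By Gaussian integration by parts, the derivative in $t$ is

$$
\tfrac12\beta^2\varepsilon N\,\mathbb E_{\{x,y\}}\langle\rho_x\rho_y-R_xR_y\rangle\ge\tfrac12\beta^2\varepsilon N\,\mathbb E_{\{x,y\}}\big\langle\rho_x\rho_y-\tfrac12R_x^2-\tfrac12R_y^2\big\rangle .
$$

Now multiply $H_x$ by $a$. By (2), the convex function $a\mapsto N^{-1}\mathbb E_{\{x,y\}}\log Z$ equals $\varphi_N(a\beta,\rho_x)$ plus a constant, up to $d\beta^2\varepsilon$. Its derivative at $a=1$ is therefore $\omega+o(1)$. That derivative also equals $\frac12\beta^2(\rho_x^2-\mathbb E_{\{x,y\}}\langle R_x^2\rangle)$. The same holds at $y$. ∎

The mean energy of a bond, in units of $NT$, is

$$
\mathcal E=\beta\sqrt\varepsilon\,\mathbb E\langle H_{xy}\rangle/N=\beta^2\varepsilon\,\mathbb E\langle\rho_x\rho_y-R_xR_y\rangle .
$$

Since $\langle R_xR_y\rangle$ is a sum of squares, $\mathcal E\le\beta^2\varepsilon\bar\rho_L$.

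**Lemma 4.** *In the window, $\mathcal E\le2\varepsilon\omega+C\beta^2\varepsilon\kappa$.*

*Proof.* Let $\Phi^0$ and $\Phi^1$ be the maxima of $\Phi_\Delta$ over dilute and dense densities. Prescribing one density everywhere and using (2) or Lemma 3, we get

$$
p_L(\varepsilon)\ge\max\{\Phi^0,\Phi^1+d\varepsilon\omega\}-\varepsilon\,o(1).
$$

We next bound $p_L(\varepsilon')$ from above, at the same $\Delta$ and with $\varepsilon'=(1+\kappa)^2\varepsilon$. By (3) we may prescribe all densities. Use (2) to remove every bond that has a non-dense endpoint. On the dense cells apply (5) with near-minimisers of (4). Here $G=I+\varepsilon'\mathsf A$, with $\mathsf A$ the adjacency matrix of the dense cells, so $G^{-1}=I-\varepsilon'\mathsf A+O(\varepsilon^2)$. By Lemma 1, each remaining bond contributes $\varepsilon'(\omega+o(1))$.

Share $\Phi_\Delta(\rho_x)$ equally among the $2d$ bonds at $x$, and put $m^*=\max\{\Phi^0,\Phi^1+d\varepsilon'\omega\}$. Then $d$ times the total assigned to a bond is at most:

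- $m^*+\varepsilon\,o(1)$ for two dense cells;
- $m^*+C\beta^2\varepsilon\kappa^2$ for two dilute cells;
- $m^*$ for one dense and one dilute cell, by (6);
- $m^*$ if a cell is bad, by (8).

Hence

$$
p_L(\varepsilon')-p_L(\varepsilon)\le d\varepsilon\omega(2\kappa+\kappa^2)+C\beta^2\varepsilon\kappa^2 .
$$

Convexity in $\sqrt\varepsilon$ bounds the left side below by $d\kappa\mathcal E$. ∎

## V. Entropy and the surface tension

Cutting a region out of the dense state costs it at most half the energy of each cut bond, about $\varepsilon\omega N$. Lemma 3 recovers the same amount when the region is joined to another dense one. The two estimates cancel at leading order, and the soft spins decide the sign.

Fix a cell $y$ and a nonempty set $\mathcal N$ of its neighbours. Put $\psi=\beta\sqrt\varepsilon\sum_{x\in\mathcal N}J^{yx}s_x$. Let $\langle\cdot\rangle_y$ be the conditional Gibbs law of $s_y$ given all other cells.

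**Lemma 5.** *There are $c,\zeta>0$, depending only on $d$, such that the following holds at $\Delta=\Delta_1$ with $v=c\kappa e^{\beta\zeta}$. The entropy satisfies $S_L\ge T^2v$. Moreover, for $0\le b\le d\beta^2\varepsilon/a_0$,*

$$
\mathbb E\Big\langle\log\big\langle e^{-\psi\cdot s_y+b|s_y|^2}\big\rangle_y\Big\rangle\ge N\big(b\bar\rho_L-|\mathcal N|\mathcal E+\varepsilon v\big).
\tag{10}
$$

*Proof.* Probabilities refer to $\mathbb E\langle\cdot\rangle$, under which the indices within a cell are exchangeable. Write $s=s_y$ and

$$
h=J^ys+\sqrt\varepsilon\sum_{x\sim y}J^{yx}s_x,\qquad D_i=|h_i|+2K\rho_y-2\Delta .
$$

The cost of removing an aligned spin $i$ is essentially $\Delta+D_i$.

*Step 1: the mean of $D_i$.* Summing $s_ih_i+(2K\rho_y-2\Delta)s_i^2$ over all spins of all cells gives $-2\mathcal H$. Since $\langle-\mathcal H\rangle\le T\log Z$, the mean of one term is at most $2Tp_L\le T$.

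Let $h_i'=h_i-J^y_{ii}s_i$. Given the other spins, the probability that $s_ih_i'<0$ is at most $e^{-2\beta|h_i'|}$. So replacing $s_ih_i$ by $s_i^2|h_i|$ raises the mean by at most $T/e+o(1)$. Therefore

$$
\mathbb E\langle s_i^2D_i\rangle\le2T .
\tag{11}
$$

*Step 2: the spread of $D_i$.* By (9) and the definition of $\Delta_1$, the cell $y$ and all its neighbours are dense with probability at least $1-C\kappa$. For any fixed dense configurations, the Gaussian vectors $J^ys$ and $\psi/(\beta\sqrt\varepsilon)$ have covariance at least $\frac12a_0I$. The probability that $k$ given coordinates lie in a given set of length $4t$ is thus at most $(Ct)^k$.

There are at most $e^{CN}$ choices of configurations and coordinates. So for each $\eta>0$ there is $t(\eta)>0$ such that the following holds with probability $1-o(1)$. For all dense configurations, each of the inequalities

$$
\big||(J^ys)_i|+2K\rho_y-2\Delta\big|\le t(\eta),\qquad|\psi_i|\le t(\eta)\beta\sqrt\varepsilon
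\tag{12}
$$

is satisfied by at most $\eta N$ indices.

Take $\eta=a_0/4$. The neighbours contribute $O(\sqrt\varepsilon)$ to $h_i$ in mean, by the operator norm bound for Gaussian matrices. Hence $\mathbb E\langle s_i^2|D_i|\rangle\ge8\zeta$ for some $\zeta=\zeta(d)\in(0,\frac18)$. With (11), this gives $\mathbb E\langle s_i^2(D_i)_-\rangle\ge2\zeta$.

Call $i$ *soft* if $s_i\ne0$ and $D_i\le-\zeta$. Since $D_i\ge-5$, the index $i$ is soft with probability at least $\zeta/5$.

Let $I$ consist of the first $\lfloor T^2N\rfloor$ indices. Then $\|\beta J^y_{II}\|\le3$ with probability $1-o(1)$. Put $\psi_0=t(\zeta/20)\beta\sqrt\varepsilon$. Using (12) again, for each $i\in I$,

$$
\mathbb P\big(i\text{ is soft},\ |\psi_i|\ge\psi_0,\ \|\beta J^y_{II}\|\le3\big)\ge\zeta/10 .
\tag{13}
$$

*Step 3: decoupling.* We use a Hubbard–Stratonovich decomposition, as in [20]. When $\|\beta J^y_{II}\|\le3$, the matrices

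$$
\mathsf M=\beta J^y_{II}+4\,\mathrm{Id},\qquad\mathsf M'=(2\beta K/N)\mathbf 1\mathbf 1^{\mathsf T}+\mathrm{Id}
$$

are positive definite. Given the spins, draw independent Gaussian vectors $z,z'$ with covariances $\mathsf M,\mathsf M'$ and means $\mathsf Ms_I$, $\mathsf M'(s_i^2)_{i\in I}$. Let $\mathcal F$ be generated by $z$, $z'$, the disorder and all spins other than $s_I$. When the norm bound fails, let $\mathcal F$ contain everything.

The Gaussian densities cancel the interactions within $I$. Given $\mathcal F$, the spins in $I$ are therefore independent, with weights $\exp(\theta_is_i+\theta_i's_i^2)$. In terms of the configuration from which $z,z'$ were drawn,

$$
\theta_i=\beta h_i+4s_i+g_i,\qquad\theta_i'=\beta(2K\rho_y-\Delta)+s_i^2-\tfrac52+g_i' ,
$$

where $g_i,g_i'$ are centred Gaussians of variance at most 7. If $i$ is soft, then with conditional probability at least $\frac12$,

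$$
\mathbb P(s_i=0\mid\mathcal F)\ge\tfrac13e^{-(|\theta_i|+\theta_i')_+}\ge ce^{-\beta(\Delta-\zeta)} .
$$

Put $\pi_i=\mathbb P(s_i=0\mid\mathcal F)\,\mathbb P(s_i\ne0\mid\mathcal F)$. The vector $\psi$ is $\mathcal F$-measurable and $\Delta=\Delta_c+o(1)$. So (13) gives

$$
\mathbb E\sum_{i\in I}\pi_i\mathbf 1_{|\psi_i|\ge\psi_0}=\mathbb E\sum_{i\in I}\mathbf 1_{s_i\ne0,\ |\psi_i|\ge\psi_0}\,\mathbb P(s_i=0\mid\mathcal F)\ge cT^2N\kappa e^{\beta\zeta}.
\tag{14}
$$

*Step 4: conclusion.* The Gibbs entropy is at least the sum over $y$ of the entropy of $s_y$ given the other cells. Conditioning further on $\mathcal F$ bounds each term below by $\sum_{i\in I}\pi_i$ in mean. This proves $S_L\ge T^2v$.

For (10), put $Y_i=-\psi_is_i+bs_i^2$. By Jensen's inequality, the left side is at least

$$
N(b\bar\rho_L-|\mathcal N|\mathcal E)+\mathbb E\sum_{i\in I}\log\mathbb E\big[e^{Y_i-\mathbb E[Y_i|\mathcal F]}\,\big|\,\mathcal F\big].
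$$

Every logarithm is nonnegative. If $|\psi_i|\ge\psi_0$, multiplying $Y_i$ by $\psi_0/|\psi_i|$ can only decrease it, by convexity. The scaled variable is bounded by one and has conditional variance at least $(\psi_0-b)^2\pi_i$. For small $\varepsilon$ we have $b\le\psi_0/2$, so the logarithm is at least $c\beta^2\varepsilon\pi_i$. Now apply (14). ∎

Set $g=\varepsilon v/(20d)$. Since $e^{\beta\zeta}\gg\beta^2$, each error $C\beta^2\varepsilon\kappa$ below is at most $g/2$ once $T$ is small.

For $U\subset\Lambda$, let $\partial U$ be the set of bonds leaving $U$, and let $Z(U)$ be the partition function with free boundary. Let $k_y$ be the number of bonds of $\partial U$ at $y\in U$. Define $\widehat Z(U)$ by inserting in $Z(U)$ the factor $\exp\sum_yb_y|s_y|^2$, with $b_y=\varepsilon\omega k_y/\rho_1$. This factor represents the gain of Lemma 3. Write $p^0=p_L(\Delta_0)$ and $p^1=p_L(\Delta_1)$.

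**Lemma 6.** *For every $U\subset\Lambda$,*

$$
\mathbb E\log Z_{\Delta_0}(U)\ge Np^0|U|-\tfrac12gN|\partial U|,\qquad
\mathbb E\log\widehat Z_{\Delta_1}(U)\ge Np^1|U|+\tfrac92gN|\partial U| .
$$

These bounds have no error proportional to the volume, which is essential at fixed $N$.

*Proof.* Let $O$ be one of the two sublattices of $\Lambda$. Given the cells in $O$, the other cells are independent. Let $Z_y$ be the partition function of $y\notin O$ in the field of its neighbours. Let $\mathcal H_x$ be the single-cell part of (1), and let $\mathcal S(\cdot)$ denote the entropy of a marginal of the Gibbs measure on $\Lambda$. Then

$$
\log Z=\mathcal S(O)-\beta\sum_{x\in O}\langle\mathcal H_x\rangle+\sum_{y\notin O}\langle\log Z_y\rangle .
\tag{15}
$$

As a trial state on $U$, keep the Gibbs marginal on $U\cap O$ and let the other cells equilibrate. The variational principle gives

$$
\log\widehat Z(U)\ge\mathcal S(U\cap O)+\sum_{x\in U\cap O}\langle b_x|s_x|^2-\beta\mathcal H_x\rangle+\sum_{y\in U\setminus O}\Big\langle\log Z_y+\log\langle e^{-\psi\cdot s_y+b_y|s_y|^2}\rangle_y\Big\rangle ,
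$$

where $\psi$ is the field on $y$ from its neighbours outside $U$.

Shearer's inequality [21] states that if a family of sets covers each site $k$ times, their entropies sum to at least $k$ times the joint entropy. Applied to the translates of $U\cap O$ within $O$, it gives

$$
\mathbb E\mathcal S(U\cap O)\ge\frac{|U\cap O|}{|O|}\,\mathbb E\mathcal S(O).
$$

Average over the two choices of $O$, and use (15) and (10). At least $|\partial U|/2d$ cells have $k_y>0$, so at $\Delta_1$

$$
\mathbb E\log\widehat Z(U)\ge Np^1|U|+N|\partial U|\Big(\frac{\varepsilon\omega\bar\rho_L}{\rho_1}-\frac{\mathcal E}2+\frac{\varepsilon v}{4d}\Big).
$$

By Lemma 4 the bracket is at least $5g-C\beta^2\varepsilon\kappa$. At $\Delta_0$, take $b_y=0$, replace (10) by Jensen's inequality, and use $\mathcal E\le7\beta^2\varepsilon\kappa$. ∎

A domain chooses its shape according to the disorder. We handle this by joining it to a complement with fresh disorder. Define

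$$
M_\Delta(W)=\mathbb E\big[\log Z_\Delta(\Lambda)\ \big|\ J^x,J^{xy}:\ x,y\in W\big].
$$

Thus $M_\Delta(\emptyset)=Np_L|\Lambda|$ and $M_\Delta(\Lambda)=\log Z_\Delta(\Lambda)$.

Let $Z^1(W)$ be $Z(W)$ restricted so that the endpoints of $\partial W$ in $W$ are not dilute. Let $Z_{\Delta,\Delta'}(\Lambda;W)$ be the partition function on $\Lambda$ with the same restriction and with the other endpoints of $\partial W$ dilute. Its crystal field is $\Delta$ on $W$ and $\Delta'$ on $W^c$.

**Lemma 7.** *For $W\subset\Lambda$ and $\Delta,\Delta'$ in the window,*

$$
\log Z^1_\Delta(W)\le M_\Delta(W)-N\big(p^1-\beta|\Delta-\Delta_1|\big)|W^c|-4gN|\partial W|+\xi ,
\tag{16}
$$

$$
\log Z_\Delta(W)\le M_\Delta(W)-N\big(p^0-\beta|\Delta-\Delta_0|\big)|W^c|+\tfrac12gN|\partial W| ,
\tag{17}
$$

$$
\log Z_{\Delta,\Delta'}(\Lambda;W)\le\log Z^1_\Delta(W)+\log Z_{\Delta'}(W^c)+\tfrac12gN|\partial W|+\xi' .
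\tag{18}
$$

*The random errors satisfy $\mathbb P(|\xi|>t),\ \mathbb P(|\xi'|>t)\le2\exp(-ct^2/(\beta^2N|\partial W|))$.*

*Proof.* By (2), $M_\Delta(W)\ge\log Z_\Delta(W)+\mathbb E\log Z_\Delta(W^c)$. Shifting the crystal field on $W^c$ to $\Delta_0$ and using Lemma 6 gives (17).

In (18), every bond of $\partial W$ has a dilute endpoint. By (2), removing these bonds costs at most $C\beta^2\varepsilon\kappa N|\partial W|$ on average over their couplings. Let $\xi'$ be the deviation from that average.

For (16), let $B$ be the set of all endpoints of $\partial W$. We claim that

$$
\mathbb E_B\log Z(\Lambda)\ge\mathbb E_B\log Z^1(W)+\mathbb E_B\log\widehat Z(W^c)-C\beta^2\varepsilon\kappa N|\partial W| .
\tag{19}
$$

By (3) we may prescribe the densities in $B$ on the right side. By (2), changing one of them from $\rho$ to $\rho'$ changes that side by $N[\Phi_\Delta(\rho')-\Phi_\Delta(\rho)+O(\beta^2\varepsilon)]$. By (8), replacing a bad density by the admissible density nearest to $\rho_1$ therefore increases it. So we may assume that the endpoints in $W$ are dense, and that those in $W^c$ are dense or dilute.

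Now insert the bonds of $\partial W$ one at a time. Consider a bond whose outer endpoint is $y$. Its share of the extra exponent in $\widehat Z$ is $\varepsilon\omega N\rho_y/\rho_1$. If $y$ is dense, Lemma 3 supplies this amount up to $\varepsilon N\,o(1)$. If $y$ is dilute, the share is at most $C\beta^2\varepsilon\kappa N$, and the insertion gains a nonnegative amount by (2). This proves (19).

Average (19) over all couplings that are not inside $W$, and apply Lemma 6. We obtain (16), without $\xi$, averaged over the couplings attached to $B$. Take $\xi$ to be the deviation of $\log Z^1_\Delta(W)-M_\Delta(W)$ from this average. Both tail bounds follow from Gaussian concentration. ∎

## VI. The inverse transition

Let $d\ge3$ and $\bar\Delta=(\Delta_0+\Delta_1)/2$. In Lemmas 8 and 9, constants may also depend on $T$. Define $\Xi(W)$ as the sum, over crystal fields in $\{\Delta_0,\Delta_1,\bar\Delta\}$, of

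$$
|M_\Delta(W)-M_\Delta(\emptyset)|+|M_\Delta(W^c)-M_\Delta(\Lambda)|
$$

and of the absolute values of all errors $\xi,\xi'$ belonging to $W$ and $W^c$.

Let $\mathcal W_n$ consist of the sets $W$ with $|W|\le|\Lambda|/2$ for which the origin and all endpoints of $\partial W$ lie in a connected set of at most $n$ sites.

**Lemma 8.** *We have $|\mathcal W_n|\le e^{Cn}$. With probability tending to one as $N\to\infty$, uniformly in $L$, the bound $\Xi(W)\le N^{3/4}n$ holds for all $n$ and all $W\in\mathcal W_n$.*

*Proof.* We use the coarse-graining of [22], applied to free energies as in [13]. The conditional expectation $M$ takes the place of the spin-flip symmetry used there.

Given the couplings inside $W\cap W'$, the difference $M(W)-M(W\cap W')$ is centred and depends only on couplings attached to $W\setminus W'$. Hence

$$
\mathbb P\big(|M(W)-M(W')|>t\big)\le4\exp\Big(-\frac{ct^2}{N|W\triangle W'|}\Big).
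\tag{20}
$$

For $r=2^k$, let $W_k$ be the union of the dyadic cubes of side $r$ that are more than half filled by $W\in\mathcal W_n$. Note that $|\partial W|\le dn$. In a box with sides of order $r$, the smaller of the parts occupied by $W$ and $W^c$ has at most $Cr$ sites per bond of $\partial W$ in the box.

This has two consequences. First, $|W_k\triangle W_{k+1}|\le Crn$. Second, at most $m=\lfloor Cnr^{1-d}\rfloor$ pairs of adjacent cubes are separated by $W_k$. If $m=0$ or $r=L$, then $W_k=\emptyset$, because $|W|\le|\Lambda|/2$.

A walk from the origin of length at most $2n$ visits every separated pair. Record one site and one direction for each pair, in the order of the walk. The increments between recorded sites have total length at most $2n$. For $m\ge1$ there are therefore at most $C^m\binom{2n+dm}{dm}$ records. A record determines $W_k$ up to complementation. So the number of possible pairs $(W_k,W_{k+1})$ is at most

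$$
\exp\big(Cnr^{1-d}\log2r\big)\le\exp\big(Cnr^{-3/2}\big),
$$

where we used $d\ge3$. The case $k=0$ bounds $|\mathcal W_n|$.

By (20), the increment $|M(W_k)-M(W_{k+1})|$ exceeds $cN^{3/4}nr^{-1/4}$ with probability at most $4\exp(-c'\sqrt N\,nr^{-3/2})$. For large $N$ this outweighs the number of pairs. Only scales with $r^2\le Cn$ occur, and on them $nr^{-3/2}\ge cn^{1/4}$. The thresholds are summable in $k$, and the failure probabilities are summable in $k$ and $n$, with a sum that vanishes as $N\to\infty$.

The same argument applies to the complements. For $\xi$ and $\xi'$, a union bound over $\mathcal W_n$ suffices. ∎

**Lemma 9.** *With the parameters fixed as in Sec. IV, $w\to0$ as $L\to\infty$.*

*Proof.* Suppose that $w$ stays bounded away from zero along a sequence of $L$. We work at $\bar\Delta$ and put $\ell=g/(2w)$. No requirement on $N$ below depends on $w$ or $L$. The division into small and large contours follows an idea of Zahradník [23].

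Label a cell 0 if it is dilute and 1 otherwise. A bond with unequal labels is *broken*. Link two broken bonds if they share a site or a plaquette, and call the linked components *contours*. The endpoints of a contour form a connected set, and each plaquette contains an even number of its bonds.

Call a contour $\gamma$ *small* if it fits in a cube with at most $\ell$ sites per side, and *large* otherwise. For large $L$, a small contour equals $\partial V$ for a unique set $V$ in that cube, and $|V|\le\ell|\gamma|$. Its endpoints in $V$ have one label and its other endpoints have the opposite label. Any other contour lies entirely inside or entirely outside $V$, and in the first case it is small.

*Small contours.* The Gibbs probability that $\partial V$ is a contour is at most the sum of $Z_{\bar\Delta,\bar\Delta}(\Lambda;W)/Z_{\bar\Delta}(\Lambda)$ over $W=V$ and $W=V^c$. Apply (18). Then apply (16) to the side labelled 1 and (17) to the other side.

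On $V^c$ we use these inequalities at $\bar\Delta$ and compare $M(V^c)$ with $M(\Lambda)$. On $V$ we first shift the crystal field to $\Delta_1$ or $\Delta_0$, at a cost $Nw|V|/2$, and compare $M(V)$ with $M(\emptyset)$. Since $|p^1-p^0|\le w$, the probability is at most

$$
2\exp\big(2Nw|V|-3gN|\gamma|+\Xi(V)\big)\le2\exp\big(-2gN|\gamma|+\Xi(V)\big).
$$

If $V$ contains the origin, then $V\in\mathcal W_n$ with $n\le C|\gamma|$. By Lemma 8, a given cell therefore lies inside a small contour with mean probability $o(1)$.

*Large contours.* Flip the labels inside each small contour in turn, and let $A$ be the resulting set of cells labelled 1. Then $\partial A$ is the union of the large contours, and the labels at its endpoints are unchanged. By the previous step, (9) and Markov's inequality, the event

$$
\mathcal G=\Big\{\sum_{x\in A}|\rho_x-\rho_1|+\sum_{x\notin A}|\rho_x-\rho_0|\le\tfrac14\kappa|\Lambda|\Big\}
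$$

has Gibbs probability at least $\frac12$, with disorder probability $1-o(1)$.

For a given $A$, shift the crystal field to $\Delta_1$ on $A$ and to $\Delta_0$ on $A^c$. The configurations in $\mathcal G$ that produce $A$ have total weight at most

$$
Z_{\Delta_1,\Delta_0}(\Lambda;A)\,\exp\Big[\tfrac12Nw\big(-\rho_1|A|+\rho_0|A^c|+\tfrac14\kappa|\Lambda|\big)\Big].
$$

Throughout the window, $\rho_0+\kappa\le\bar\rho_L\le\rho_1-\kappa$. Therefore

$$
p^1\le p_L(\bar\Delta)+\tfrac12w(\rho_1-\kappa),\qquad p^0\le p_L(\bar\Delta)-\tfrac12w(\rho_0+\kappa).
$$

Let $W$ be the smaller of $A$ and $A^c$. By (16)–(18), the logarithm of the weight is at most

$$
N|\Lambda|\big(p_L(\bar\Delta)-\tfrac38\kappa w\big)-3gN|\partial A|+\Xi(W)+\sum_{j=0,1}\big|\log Z_{\Delta_j}-\mathbb E\log Z_{\Delta_j}\big| .
\tag{21}
$$

By concentration, the last sum is at most $|\Lambda|^{2/3}$ with probability tending to one as $L\to\infty$.

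Take a connected grid of coordinate lines through the origin, with spacing $\lceil\ell\rceil$. It has at most $C|\Lambda|/\ell$ sites. Each large contour has at least $\lceil\ell\rceil/2$ bonds and can be joined to the grid by a path of length at most $d\lceil\ell\rceil$. Hence $W\in\mathcal W_n$ with

$$
n\le C|\partial A|+Cw|\Lambda|/g .
$$

Now sum the weights over $A$, using Lemma 8. For large $N$, both $\Xi(W)\le N^{3/4}n$ and the entropy $Cn$ are absorbed by $gN|\partial A|+\frac18\kappa wN|\Lambda|$. So, with probability at least $\frac12$,

$$
\log Z_{\bar\Delta}\le\mathbb E\log Z_{\bar\Delta}-\tfrac14\kappa wN|\Lambda|+2|\Lambda|^{2/3}.
$$

As $L\to\infty$ this contradicts the concentration of $\log Z_{\bar\Delta}$. ∎

*Proof of Theorem 1.* By Lemma 9, $\Delta_0$ and $\Delta_1$ have a common limit $\Delta^*$ along a subsequence. It is close to $\Delta_c$, so it lies in $(\frac14,2)$.

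Let $\Gamma$ be the set of pairs $(S,\rho)$ such that $(-S,\rho)$ is a supergradient of $f$ at $(T,\Delta^*)$. Taking limits of gradients at $\Delta_0$ and $\Delta_1$, we find that $\Gamma$ contains points

$$
(S^0,\rho_0+\kappa)\quad\text{and}\quad(S^1,\rho_1-\kappa).
$$

Subadditivity and concavity of entropy give $S^0\le\sigma(7\kappa)\le C\beta\kappa$. Lemma 5 gives $S^1\ge cT^2\kappa e^{\beta\zeta}$. For small $T$, therefore,

$$
S^1-S^0\ge\kappa\ge e^{-2\beta}.
$$

Since also $8\kappa\le e^{-\beta/5}$, this proves (i) and (ii) with $c_0=a_0^2/5$.

For (iii), consider the single-cell free energy $-T\max\Phi_\Delta$ at $(T,\Delta_c)$. Its set of pairs $(S,\rho)$ is the convex hull of the points $(\varphi-\beta\partial_\beta\varphi,\rho)$ with $\rho\in\mathcal D_0\cup\mathcal D_1$. By (7) and concavity, $\Gamma$ lies within $o(1)$ of this hull. It therefore lies within $o(1)$ of the segment joining the points for $\rho_0$ and $\rho_1$.

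The two points of $\Gamma$ found above show that $S$ increases by at least $\kappa/2$ along this segment. Hence points of $\Gamma$ with $S\le S^0$ have $\rho<8\kappa$, and points with $S\ge S^1$ have $\rho>\rho_1-2\kappa$.

Supergradients at $(T',\Delta^*)$ have entropy at most $S^0$ if $T'<T$, and at least $S^1$ if $T'>T$. As $T'\to T$ they accumulate on $\Gamma$. This proves (iii) for $\bar\rho_L$, with the lower bound $a_0/2$.

Finally, integration by parts gives

$$
\mathbb E\langle\rho_x^2\rangle-Q_L=2T\,\mathbb E\langle H_x\rangle/N\le2T\sqrt{\log3}.
\tag{22}
$$

Thus $\bar\rho_L^2-3T\le Q_L\le\bar\rho_L$ at every temperature, which proves (iii) for $Q_L$. ∎

## VII. In one and two dimensions

We use the theorem of Aizenman and Wehr [11] in the following form. Consider a finite-range lattice system in $d\le2$ with finitely many states per site. Suppose its couplings are independent and translation invariant in law, with bounded densities and Gaussian tails. Then the free energy is differentiable with respect to a uniform shift of any one family of random couplings.

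*Proof of Theorem 2.* Multiply $s_{x,1}$ by the sign of $J^x_{12}$ in every cell. This replaces $J^x_{12}$ by $|J^x_{12}|$ and preserves the independence and the laws of the other couplings. Apply the theorem to a shift of $|J^x_{12}|$. It shows that

$$
m=\mathbb E\big[\operatorname{sign}(J^x_{12})\langle s_{x,1}s_{x,2}\rangle\big]
$$

has the same infinite-volume limit as $\Delta$ approaches $\Delta^*$ from either side.

As a function of $J^x_{12}$, the correlation $\langle s_{x,1}s_{x,2}\rangle$ has derivative $\beta\operatorname{Var}(s_{x,1}s_{x,2})$ and second derivative $O(\beta^2)$. Taylor's formula and exchangeability give

$$
m=\beta\sqrt{2/(\pi N)}\,\big(\mathbb E\langle\rho_x^2\rangle-Q_L\big)+O(\beta^2/N).
$$

So the limiting values of $\mathbb E\langle\rho_x^2\rangle-Q_L$ on the two sides differ by $O(\beta/\sqrt N)$.

Suppose (i) holds. On the dilute side this quantity is at most $e^{-\beta/5}$. On the dense side, $p_L\ge0$ and $S_L\le\log3$ give

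$$
\mathbb E\langle H_x\rangle/N\ge(\Delta-|K|)\bar\rho_L-T\log3-d\beta\varepsilon\ge c_0/16 .
$$

By (22), the quantity is then at least $c_0T/8$. For small $T$ and large $N$ this is a contradiction. ∎

## VIII. Discussion

Two-body random exchange can produce the true inverse transition that the three state random energy model lacks, and it can do so at finite range in three dimensions. No extra degeneracy of the active states is used. The coupling $K$ acts only inside finite cells, and it can be repulsive and arbitrarily small. If the random couplings are replaced by their means, the system splits into independent finite cells and has no transition.

The local order is also re-entrant. At any temperature $T'$, the conditional mean of a spin is at most $1/T'$ times its local field in absolute value, which gives $Q_L\le1/N+C/T'^2$. At fixed $\Delta^*$, the parameter $Q_L$ is thus small just below the transition, at least $c_0$ just above it, and small again at high temperature.

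Three questions remain open. First, $Q_L$ measures local freezing, and we have not shown long-range spin-glass order in the dense phase. Second, we have not excluded that $K=0$ is one of the finitely many exceptional values. For this it would suffice to rule out a triple point in the mean-field Ghatak–Sherrington model. Third, the proof needs large cells, so it does not cover the model with one spin per site simulated in [8].
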